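\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\title{Near-Minimax Sample Complexity for Multi-Dimensional\\ Revenue Maximization with Lipschitz Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller who knows a buyer only through samples must learn a mechanism whose optimal form may be an infinite menu of lotteries. We study the single-buyer model of Gonczarowski and Weinberg. The buyer has $m$ independent parameters in $[0,1]$, and the value of each outcome is $1$-Lipschitz in each parameter. The learner must return an exactly truthful mechanism whose revenue is within an additive $\varepsilon$ of optimal. The sample complexity was known to be polynomial. We show that, for every $\varepsilon\le c\sqrt m$, it is
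\[
\widetilde\Theta\!\left(m^2/\varepsilon^2\right).
\]
For an additive buyer, the upper bound improves on $\widetilde O(m^4/\varepsilon^4)$. It is attained by discounting the empirically optimal menu logarithmically, and its proof chains the payment across discount levels and spatial scales. The quadratic dependence on $m$ is necessary already for additive valuations with allocation constraints. Without any constraints, an additive buyer requires $\widetilde\Omega(m^{3/2})$ samples at constant accuracy. The linear dependence on dimension known for single-item auctions therefore fails even in this case.
\end{abstract}

\section{Introduction}
A seller with several goods rarely knows the distribution of her customer's preferences and must design a mechanism from past observations. Optimal mechanisms can offer infinitely many lotteries~\cite{ddt13}, and optimal revenue can fall when values rise~\cite{hr15}. With correlated values, learning a good mechanism takes exponentially many samples~\cite{dhn14}. Gonczarowski and Weinberg~\cite{gw21} showed that independence restores polynomial learnability. Their buyer is described by $m$ independent parameters, and the value of every outcome is Lipschitz in each parameter. This includes additive and $k$-demand buyers, complementarities, and arbitrary allocation constraints.

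The degree of the polynomial has remained open. Tight bounds are available for single-item auctions with $m$ bidders~\cite{ghz19} and for posting $m$ item prices to a unit-demand buyer~\cite{tw25}. Both are $\widetilde\Theta(m/\varepsilon^2)$, and in both problems revenue is at most one. When a buyer can use many goods at once, revenue can be of order $m$. For an additive buyer, the best published upper bound that we know is $\widetilde O(m^4/\varepsilon^4)$~\cite{ghtz21}, and we know of no lower bound superlinear in $m$.
\begin{center}
\fbox{\begin{minipage}{0.9\linewidth}\centering\itshape
How many samples does a seller need to come within $\varepsilon$ of the optimal revenue from a buyer with $m$ independent parameters?
\end{minipage}}
\end{center}

\textbf{A near-minimax characterization.}
The answer is $\widetilde\Theta(m^2/\varepsilon^2)$ for all $\varepsilon\le c\sqrt m$ (Theorem~\ref{thm:main}). The benchmark includes every randomized truthful mechanism, and the learned mechanism is exactly truthful. Rescaling values to $[0,1]$ does not give this rate, since even an $m/\varepsilon^2$ bound for the rescaled problem would yield $m^3/\varepsilon^2$.

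\textbf{A chaining analysis of optimal payments.}
Payments are discontinuous, so we do not seek uniform convergence over mechanisms. Instead, we discount a near-optimal menu at geometrically increasing levels. Each discount guarantees a smoother payment function. Since no discount can beat the optimum, consecutive guarantees have nearly the same mean. An entropy inequality shares this small difference among the $m$ coordinates (Lemma~\ref{lem:variance}). The resulting variance at spatial scale $2^{-j}$ is proportional to $2^{-j}$, which offsets the cost of estimating $2^j$ probabilities per coordinate.

\textbf{Superlinear lower bounds.}
The matching lower bound asks the seller to choose the basic product that makes an upgrade most attractive (Theorem~\ref{thm:lipschitz-lower}). A second construction gives the same rate, for $C/m\le\varepsilon\le c$, with an additive buyer and a restricted family of bundles (Theorem~\ref{thm:constrained-lower}). When all bundles are allowed, we prove a lower bound of $\widetilde\Omega(m^{3/2})$ at constant accuracy (Theorem~\ref{thm:additive-lower}). For this last subclass we do not determine the exponent of $m$, which lies between $3/2$ and $2$.

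\subsection{Related work}
\textbf{Revenue maximization from samples.}
Cole and Roughgarden~\cite{cr14} introduced the sample model, and Guo, Huang, and Zhang~\cite{ghz19} settled its main single-parameter cases. Other work learns structured classes of multi-item mechanisms~\cite{mr16,cd17,tw25}. Guarantees against the unrestricted optimum come from discretization and robustness arguments~\cite{gw21,bcd20,ghtz21}. The closest analysis is that of Guo et al.~\cite{ghtz21}, who bound the Hellinger distance to the product empirical distribution on one grid. We use that distance on all dyadic grids at once. Table~\ref{tab:prior} compares the rates.

\textbf{Discounting and bundling.}
Discounting a menu to make it robust is an idea attributed to Nisan~\cite{bbhm05} and developed in~\cite{rw15,mp17}. The usual discount is proportional to the price. Ours is logarithmic in the distance from the price to a ceiling just above expected welfare. This choice exploits the classical observation that, with many independent values, a single fee captures nearly all surplus~\cite{armstrong99,bb99}. Our first lower bound uses the economics of damaged goods~\cite{dm96}.

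\textbf{Chaining with optimality.}
For multi-objective Markov decision processes, Wang~\cite{wang26} bounds dyadic increments of optimal values by a one-sided optimality inequality. That analysis absorbs the comparison error into its own bound and applies the result in both directions between the true and empirical models. Lemma~\ref{lem:comparison} and its use follow the same pattern, with different increments and a different variance inequality.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Work & Problem & Upper bound & Lower bound\\
\midrule
\cite{gw21} & Lipschitz valuations & $\mathrm{poly}(m,1/\varepsilon)$ & --\\
\cite{ghtz21} & additive & $m^4/\varepsilon^4$ & --\\
\cite{tw25} & unit-demand, item prices only & $m/\varepsilon^2$ & $m/\varepsilon^2$\\
\midrule
This work & Lipschitz valuations & $m^2/\varepsilon^2$ & $m^2/\varepsilon^2$ for $\varepsilon\le c\sqrt m$\\
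This work & additive, constrained bundles & $m^2/\varepsilon^2$ & $m^2/\varepsilon^2$ for $C/m\le\varepsilon\le c$\\
This work & additive & $m^2/\varepsilon^2$ & $m^{3/2}/\varepsilon^2$ for $1\le\varepsilon\le m^{1/5}$\\
\bottomrule
\end{tabular}
\caption{Samples needed for additive error $\varepsilon$ with one buyer and $m$ independent parameters in $[0,1]$, omitting logarithmic factors.}
\label{tab:prior}
\end{table}

\section{Problem formulation}
\subsection{Model and valuation class}
The buyer's type $t\in[0,1]^m$ is drawn from an unknown product distribution $D=\bigotimes_iD_i$. The outcome set $X$ is arbitrary and contains a no-sale outcome $\varnothing$. The known valuation $v:[0,1]^m\times X\to[0,m]$ satisfies
\begin{equation}\label{eq:model}
v(t,\varnothing)=0,\qquad |v(t,x)-v(s,x)|\le\|t-s\|_1 .
\end{equation}
It extends to lotteries by expectation. An additive buyer has $X\subseteq\{0,1\}^m$ and $v(t,x)=\langle t,x\rangle$.

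A mechanism measurably assigns a lottery $x(t)$ and a payment $p(t)$ to each type. It must be truthful and individually rational:
\[
u(t)\triangleq v(t,x(t))-p(t)\ge\max\{0,\ v(t,x(s))-p(s)\}\qquad\text{for all }s,t\in[0,1]^m.
\]
We may assume $p\ge0$, since subtracting a negative $\inf p$ from all payments preserves both conditions. A finite menu containing $(\varnothing,0)$ defines a mechanism, with ties broken in the seller's favor. Let $\OPT(D)$ be the supremum of $\E_Dp$ over mechanisms. The \emph{regret} of a mechanism is $\OPT(D)-\E_Dp$.

\subsection{Sample access and the guarantee}
A possibly randomized learner knows $v$, observes $N$ independent types from $D$, and outputs a mechanism. It is \emph{$\varepsilon$-accurate} if, for every product distribution, its regret is at most $\varepsilon$ with probability at least $3/4$. As in~\cite{gw21,ghtz21}, running time is unrestricted.

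\subsection{Notation and standard facts}
For a product distribution $\nu$ and a bounded function $f$, write $f^{[i]}(\tau)\triangleq\E_\nu f(\tau,t_{-i})$. Orthogonality and the chain rule for relative entropy give
\begin{equation}\label{eq:tensor}
\sum_i\Var_{\nu_i}f^{[i]}\le\Var_\nu f,\qquad
\sum_i\KL(\mu_i\|\nu_i)\le\KL(\mu\|\nu)
\end{equation}
for every distribution $\mu$ with marginals $\mu_i$. We also use $\int(\sqrt{d\mu}-\sqrt{d\nu})^2\le\KL(\mu\|\nu)\le\chi^2(\mu\|\nu)$.

Let $\mathcal F_j$ be the partition of $[0,1]$ into $2^j$ equal intervals. For product distributions $P,Q$, define the symmetric quantity
\[
H_j(P,Q)\triangleq\sum_{i=1}^m\sum_{I\in\mathcal F_j}\bigl(\sqrt{P_i(I)}-\sqrt{Q_i(I)}\bigr)^2 .
\]
Logarithms are natural unless a base is shown, and $c,C$ denote positive universal constants.

\section{Main result: the minimax rate}
Let $N^*(m,\varepsilon)$ be the least $N$ such that every valuation satisfying~\eqref{eq:model} admits an $\varepsilon$-accurate learner with $N$ samples. Set $L\triangleq10+2\log(m/\varepsilon)$.

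\begin{theorem}[Near-minimax characterization]\label{thm:main}
For $m\ge64$ and $0<\varepsilon\le2^{-14}\sqrt m$,
\[
c\,\frac{m^2}{\varepsilon^2}\ \le\ N^*(m,\varepsilon)\ \le\ C\,\frac{m^2}{\varepsilon^2}L^6 .
\]
\end{theorem}

If the parameters range over $[0,H]$ and the Lipschitz constant is $\Lambda$, rescaling gives the rate $(m\Lambda H/\varepsilon)^2$.

\textbf{Algorithm.}
The learner forms the product $\widehat D$ of the empirical marginals and finds a near-optimal mechanism for it. It deletes the options priced far above expected welfare and discounts the others as in~\eqref{eq:menu}.

\textbf{Proof structure.}
Section~\ref{sec:upper} decomposes the payment guarantee into increments, bounds their variances at each spatial scale, and tracks their means along a path between the true and empirical distributions. Section~\ref{sec:lower} reduces each lower bound to guessing a vector of signs. Section~\ref{sec:assemble} combines the bounds. The unconstrained additive construction is in Appendix~\ref{app:additive}.

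\section{The upper bound}\label{sec:upper}
Fix $0<\varepsilon\le\sqrt m$ and define
\[
\eta_0\triangleq\frac{\varepsilon}{16L},\quad
g\triangleq\min\{m,\sqrt{mL}\},\quad
K\triangleq\Bigl\lfloor\log_2\frac g{\eta_0}\Bigr\rfloor,\quad
\eta_\ell\triangleq2^\ell\eta_0,\quad
\kappa\triangleq\frac{\eta_0}{4000L^2\sqrt m}.
\]
These choices give
\begin{equation}\label{eq:params}
3m/\eta_0\le e^L,\qquad g/2<\eta_K\le g,\qquad (K+1)\eta_0\le\min\{g,\,2L\eta_0\}.
\end{equation}

\begin{theorem}[Discounted empirical mechanism]\label{thm:upper}
Let $\delta\in(0,1)$ and $N\ge2^{34}\,m\,(m+\log(1/\delta))\,L^6/\varepsilon^2$. With probability at least $1-\delta$, the finite menu $\mathcal M_{\eta_0}$ defined in~\eqref{eq:menu} for $P=\widehat D$ has regret at most $\varepsilon$ under $D$.
\end{theorem}

\subsection{Logarithmic discounts}\label{subsec:discount}
Fix a product distribution $P$ and any mechanism $(x,p)$ with $\E_Pp\ge\OPT(P)-\eta_0$. Let $W(t)\triangleq\sup_xv(t,x)$ be the welfare, and set
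\[
b\triangleq\E_PW+2g\le3m,\qquad
\mathcal T\triangleq\{s\in\operatorname{supp}P:\ p(s)\le b-g\}.
\]
For $0<\eta\le g$, define a menu and a function on the whole cube:
\begin{align}
\mathcal M_\eta&\triangleq\{(\varnothing,0)\}\cup\Bigl\{\Bigl(x(s),\ p(s)-\eta\log\frac b{b-p(s)}\Bigr):s\in\mathcal T\Bigr\},\label{eq:menu}\\
z_\eta(t)&\triangleq\min\Bigl\{b,\ \inf_{s\in\mathcal T}\,(b-p(s))\,e^{2\|t-s\|_1/\eta}\Bigr\}.\notag
\end{align}
The discounts lie in $[0,\eta L]$, and the prices are nonnegative because $\eta\le g$. The function $z_\eta$ takes values in $[g,b]$ and is nonincreasing in $\eta$. Its logarithm is $(2/\eta)$-Lipschitz.

\begin{lemma}\label{lem:discount}
For every distribution $Q$, we have $\OPT(Q)\ge b-\E_Qz_\eta-\eta L$. If $\mathcal T$ is finite, then $\mathcal M_\eta$ earns at least this amount under $Q$.
\end{lemma}
\begin{proof}
Suppose $\mathcal T$ is finite. Let type $t$ choose the lottery $x'$, whose undiscounted price is $p'$; for no sale, $p'=0$. For every $s\in\mathcal T$,
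\begin{align*}
v(t,x')-p'-\eta\log(b-p')&\ge v(t,x(s))-p(s)-\eta\log(b-p(s)),\\
v(s,x(s))-p(s)&\ge v(s,x')-p'.
\end{align*}
Adding these inequalities and using~\eqref{eq:model} twice gives $b-p'\le(b-p(s))e^{2\|t-s\|_1/\eta}$. Hence $b-p'\le z_\eta(t)$, and type $t$ pays at least $b-z_\eta(t)-\eta L$.

For infinite $\mathcal T$, the functions in the infimum, capped at $b$, are equicontinuous on a compact set. Finite subsets of $\mathcal T$ therefore approximate $z_\eta$ uniformly, and the finite case gives the bound on $\OPT(Q)$.
\end{proof}

Write $z\triangleq z_{\eta_0}$ as a sum of nonnegative increments:
\[
z=\sum_{\ell=0}^Kf_\ell,\qquad f_\ell\triangleq z_{\eta_\ell}-z_{\eta_{\ell+1}}\quad(\ell<K),\qquad f_K\triangleq z_{\eta_K}.
\]

\begin{lemma}[Optimality bounds the increments]\label{lem:increments}
We have $\E_Pz\le b-\OPT(P)+2\eta_0\le6g$. For every $\ell$, we have $\E_Pf_\ell\le12L\eta_\ell$ and
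\[
|f_\ell(t)-f_\ell(s)|\le\frac2{\eta_\ell}\bigl(z(t)+z(s)\bigr)\|t-s\|_1 .
\]
\end{lemma}
\begin{proof}
Changing one coordinate changes $W$ by at most one. By McDiarmid's inequality, each of the events $W>\E_PW+g$ and $W<\E_PW-g$ has probability at most $e^{-2L}\le\eta_0/m$. When $g=m$, both are empty.

Offer the buyer a free choice of outcome for a fee of $(\E_PW-g)_+$. Up to an arbitrarily small loss, a finite menu implements this offer, by the compactness argument above. Thus $\OPT(P)\ge\E_PW-g-\eta_0$.

Since $p\le W$, we have $P(\mathcal T^c)\le\eta_0/m$. Also $z\le b-p\one_{\mathcal T}$. Therefore
\[
\E_Pz\le b-\OPT(P)+2\eta_0\le3g+3\eta_0\le6g .
\]
In particular, $\E_Pf_K\le12\eta_K$. For $\ell<K$, Lemma~\ref{lem:discount} with $Q=P$ gives $\E_Pz_{\eta_{\ell+1}}\ge b-\OPT(P)-2\eta_\ell L$. As $z_{\eta_\ell}\le z$, it follows that $\E_Pf_\ell\le2\eta_0+2\eta_\ell L$.

For the last claim, apply $|A-B|\le\frac12(A+B)|\log(A/B)|$ to each function $z_\eta$ appearing in $f_\ell$, and use $z_\eta\le z$.
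\end{proof}

\subsection{Concentration at every dyadic scale}
We use the following bound of Agrawal~\cite{agrawal20}. If $\widehat\pi$ is the empirical distribution of $N$ draws from a distribution $\pi$ on $r$ points, then $\E e^{\lambda\KL(\widehat\pi\|\pi)}\le(1-\lambda/N)^{-(r-1)}$ for $0\le\lambda<N$.

\begin{lemma}\label{lem:hellinger}
Under the sample-size condition of Theorem~\ref{thm:upper}, with probability at least $1-\delta$ we have $H_j(D,\widehat D)\le2^j\kappa^2$ for all $j\ge1$.
\end{lemma}
\begin{proof}
The $m$ empirical marginals are independent, so $\lambda=N/2$ gives $\E e^{NH_j/2}\le2^{m2^j}$. By Markov's inequality, outside an event of probability $\delta2^{-j}$,
\[
H_j\le\frac2N\Bigl(m2^j\log2+\log\frac{2^j}\delta\Bigr)\le2^j\,\frac{4(m+\log(1/\delta))}N\le2^j\kappa^2 .
\]
A union bound over $j$ completes the proof.
\end{proof}

\subsection{A variance bound shared by all coordinates}
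The function $z$ has mean $O(g)$, but it can be of order $m$, for example when the buyer walks away. The next lemma handles both sizes. It assumes no optimality under $\nu$, which lets us apply it along a path of distributions.

\begin{lemma}\label{lem:variance}
Let $\nu$ be a product distribution, let $\eta\ge\eta_0$, and let $f,z:[0,1]^m\to[0,3m]$ satisfy
\[
\E_\nu f\le13L\eta,\qquad \E_\nu z\le7g,\qquad |f(t)-f(s)|\le\frac2\eta\bigl(z(t)+z(s)\bigr)\|t-s\|_1 .
\]
Then, for every $j\ge0$,
\[
\sum_{i=1}^m\E_{\nu_i}\Var\bigl(f^{[i]}\mid\mathcal F_j\bigr)\le1040\,mL^2\,2^{-j}.
\]
\end{lemma}
\begin{proof}
Let $a=13L\eta$. After adding a nonnegative constant, we may assume that $\E_\nu f=a$ and $0\le f\le a+3m$. The distribution with density $f/a$ has relative entropy at most $\log(1+3m/a)\le L$ with respect to $\nu$. Put $\psi_i=\sqrt{f^{[i]}}-\sqrt a$. With norms in $L_2(\nu_i)$, the inequalities~\eqref{eq:tensor} give
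\begin{equation}\label{eq:budgets}
\sum_i\|\psi_i\|^2\le aL,\qquad
\sum_i\|z^{[i]}\|^2\le m(7g)^2+3m\cdot7g\le70m^2L .
\end{equation}

Draw an interval of $\mathcal F_j$ according to $\nu_i$, and draw $\tau,\tau'$ independently from $\nu_i$ conditioned on it. The difference $|f^{[i]}(\tau)-f^{[i]}(\tau')|$ is bounded by each of
\[
\frac{2^{1-j}}\eta\bigl(z^{[i]}(\tau)+z^{[i]}(\tau')\bigr)
\qquad\text{and}\qquad
|f^{[i]}(\tau)-a|+|f^{[i]}(\tau')-a| .
\]
Half its expected square is $\E\Var(f^{[i]}\mid\mathcal F_j)$. Multiply the two bounds and use $|f^{[i]}-a|\le2\sqrt a\,|\psi_i|+\psi_i^2$. In each of the four resulting products, apply Cauchy--Schwarz to the linear term and $z^{[i]}\le3m$ to the quadratic term. This gives
\[
\E\Var\bigl(f^{[i]}\mid\mathcal F_j\bigr)\le\frac{4\cdot2^{-j}}\eta\Bigl(2\sqrt a\,\|\psi_i\|\,\|z^{[i]}\|+3m\|\psi_i\|^2\Bigr).
\]
By~\eqref{eq:budgets}, the bracket sums over $i$ to at most $(2\sqrt{70}+3)\,amL\le20\,amL$. Substituting $a=13L\eta$ proves the claim.
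\end{proof}

\subsection{Chaining along a path of product distributions}
\begin{lemma}\label{lem:comparison}
Construct $z$ from $P$ as in Section~\ref{subsec:discount}. If a product distribution $Q$ satisfies $H_j(P,Q)\le2^j\kappa^2$ for all $j\ge1$, then $\E_Qz\le\E_Pz+2L\eta_0$.
\end{lemma}
\begin{proof}
For $r\in[0,1]$, let $\nu^r=\bigotimes_i((1-r)P_i+rQ_i)$ and $\Phi_\ell(r)=\E_{\nu^r}f_\ell$. Each $\Phi_\ell$ is a polynomial. Let $r^*\in(0,1]$ be the largest number such that
\begin{equation}\label{eq:bootstrap}
|\Phi_\ell(r)-\Phi_\ell(0)|\le\eta_0\qquad\text{for all }\ell\le K\text{ and }r\le r^* .
\end{equation}
For $0<r<r^*$, Lemma~\ref{lem:increments} and~\eqref{eq:params} give $\E_{\nu^r}f_\ell\le13L\eta_\ell$ and $\E_{\nu^r}z\le7g$. Hence Lemma~\ref{lem:variance} applies to every $f_\ell$ under $\nu^r$.

\textbf{Splitting the derivative by scale.}
Fix such an $r$ and write $\nu=\nu^r$, $f=f_\ell$, and $\Delta_i=Q_i-P_i$. Then $\Delta_i\ll\nu_i$ and
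\[
\Phi_\ell'(r)=\sum_i\int f^{[i]}\,d\Delta_i .
\]
Let $J=\lceil4L\rceil$ and $d_{ij}=\E_{\nu_i}[f^{[i]}\mid\mathcal F_j]-\E_{\nu_i}[f^{[i]}\mid\mathcal F_{j-1}]$. The function $f^{[i]}$ is $(12m/\eta_0)$-Lipschitz, and $\Delta_i$ has total mass zero and variation at most $2$. By~\eqref{eq:params},
\[
\Bigl|\Phi_\ell'(r)-\sum_{j=1}^J\sum_i\int d_{ij}\,d\Delta_i\Bigr|\le\frac{24m^22^{-J}}{\eta_0}\le\frac{\eta_0}4 .
\]

\textbf{Every scale has the same bound.}
Put $\rho=\min\{r,1-r\}$. Since $\nu_i\ge\rho(P_i+Q_i)$ and $(A-B)^2\le2(A+B)(\sqrt A-\sqrt B)^2$,
\[
\sum_i\sum_{I\in\mathcal F_j}\frac{\Delta_i(I)^2}{\nu_i(I)}\le\frac{2^{j+1}\kappa^2}\rho ,
\]
where null intervals are omitted. Lemma~\ref{lem:variance} at level $j-1$ gives $\sum_i\|d_{ij}\|^2\le2080\,mL^22^{-j}$. Each $d_{ij}$ is constant on the intervals of $\mathcal F_j$, so Cauchy--Schwarz yields
\[
\Bigl|\sum_i\int d_{ij}\,d\Delta_i\Bigr|\le65\,\kappa L\sqrt{m/\rho}.
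\]

\textbf{Closing the comparison.}
We have $J\le5L$ and $\int_0^1\rho^{-1/2}dr=2\sqrt2$. Integrating the derivative shows that, for all $r\le r^*$,
\[
|\Phi_\ell(r)-\Phi_\ell(0)|\le920\,\kappa L^2\sqrt m+\frac{\eta_0}4\le\frac{\eta_0}2 .
\]
Continuity forces $r^*=1$. Summing~\eqref{eq:bootstrap} over $\ell$ and using~\eqref{eq:params} proves the lemma.
\end{proof}

\subsection{Completion of the proof}
Under the hypothesis of Lemma~\ref{lem:comparison}, Lemma~\ref{lem:increments} gives
\[
b-\E_Qz-\eta_0L\ge\OPT(P)-(2+3L)\eta_0\ge\OPT(P)-\varepsilon/4 .
\]
On the event of Lemma~\ref{lem:hellinger}, this holds in both directions. With $(P,Q)=(D,\widehat D)$, Lemma~\ref{lem:discount} shows that $\OPT(\widehat D)\ge\OPT(D)-\varepsilon/4$. With $(P,Q)=(\widehat D,D)$, the set $\mathcal T$ is finite, so $\mathcal M_{\eta_0}$ earns at least $\OPT(\widehat D)-\varepsilon/4$ under $D$. Together these prove Theorem~\ref{thm:upper}.\qed

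\section{Lower bounds}\label{sec:lower}
Each construction hides a uniform sign vector $\sigma\in\{-1,1\}^k$ in $k$ coordinates of a product distribution $D_\sigma$. We show that a good mechanism reveals a vector correlated with $\sigma$. Unused parameters are fixed at zero.

\begin{lemma}\label{lem:testing}
Suppose each $D_\sigma$ differs from a product distribution $D_0$ in $k$ marginals, each at $\chi^2$-divergence at most $\chi$ from the corresponding marginal of $D_0$. Suppose a vector $d\in[-1,1]^k$ computed from $N$ samples satisfies $\langle\sigma,d\rangle\ge\lambda k$ with probability at least $1/2$, where $\lambda>0$ and $\lambda^2k\ge8$. Then $N\ge\lambda^2/(8\chi)$.
\end{lemma}
\begin{proof}
Compare with the experiment in which $\sigma$ is uniform but the samples come from $D_0$. The relative entropy between the experiments is at most $Nk\chi$. In the second, Hoeffding's inequality bounds the probability of the event by $e^{-\lambda^2k/2}$. Data processing gives $Nk\chi\ge\lambda^2k/4-\log2\ge\lambda^2k/8$.
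\end{proof}

\subsection{The lower bound for Lipschitz valuations}
\begin{theorem}\label{thm:lipschitz-lower}
Let $k\ge32$ and $m\ge2k$. There is a valuation satisfying~\eqref{eq:model} for which, whenever $0<\varepsilon\le2^{-13}\sqrt k$, every $\varepsilon$-accurate learner needs $N\ge2^{-29}k^2/\varepsilon^2$.
\end{theorem}
\begin{proof}
\textbf{Constructing the valuation.}
Set $R=\sqrt k/64$. The first $k$ parameters are uniform on $[0,1]$. Let $F$ be the distribution function of their sum, and let $Z=\zeta(F(t_1+\dots+t_k))$, where
\[
\zeta(w)=\begin{cases}0,&w\le1/4,\\ 8R(w-1/4),&1/4\le w\le1/2,\\ R/(1-w),&1/2\le w\le3/4,\\ 4R,&w\ge3/4.\end{cases}
\]
Then $\Prob(Z=0)=1/4$, and $r\,\Prob(Z\ge r)\le R$ for all $r\ge0$, with equality on $[2R,4R]$. A log-concave density is at most the reciprocal of its standard deviation, so $F'\le\sqrt{12/k}$. Since $\zeta'\le16R$, the function $Z$ is $1$-Lipschitz in each parameter.

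Write $y$ for the next $k$ parameters. For $\omega\in\{-1,1\}^k$, define
\[
G_\omega(y)=\frac34+\frac14\sin\frac{\langle\omega,2y-\one\rangle}{\sqrt k}\in\Bigl[\frac12,1\Bigr].
\]
There is a premium product of value $4R+Z$. For each $\omega$, there is a basic product of value $4R+Z(1-G_\omega(y))$. These values satisfy~\eqref{eq:model}. Under $D_\sigma$, each $y_i$ is Bernoulli with mean $(1+\alpha\sigma_i)/2$, where $\alpha=2^{12}\varepsilon/k\le1/(2\sqrt k)$.

\textbf{The revenue of an informed seller.}
Offer basic product $\sigma$ at price $4R$ and the premium product at price $6R$. Every type buys, and it upgrades when $Z\ge2R/G_\sigma(y)$. Given $y$, this has probability $G_\sigma(y)/2$. Hence $\OPT(D_\sigma)\ge4R+R\,\E G_\sigma$.

\textbf{The revenue of any mechanism.}
Take the closure of its menu and break ties in the seller's favor, by a rule depending only on the buyer's values for the outcomes. This cannot lower revenue. All types with $Z=0$ now receive the same lottery. Let it give no sale with probability $\pi_\varnothing$ and basic product $\omega$ with probability $\pi_\omega$.

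Fix $y$. When $Z=r$, the chosen lottery has value $4R\,s(r)+r\,q(r)$, where $s(r)$ is the probability of a sale and $q(r)\in[0,1]$. Truthfulness makes $q$ a nondecreasing subgradient of the utility as a function of $r$. The utility at $r=0$ is nonnegative, so the payment is at most
\[
4R\,s(Z)+\int_0^Z\bigl(q(Z)-q(r)\bigr)dr\le4R\,s(Z)+\int_{q(0)}^1r_w\one\{Z\ge r_w\}\,dw .
\]
Here $r_w=\inf\{r:q(r)>w\}$, and the integrand is zero if this set is empty. The expectation over $Z$ is at most $4R-R\pi_\varnothing+R(1-q(0))$. Since $1-q(0)=\pi_\varnothing+\sum_\omega\pi_\omega G_\omega(y)$, the revenue is at most $4R+R\sum_\omega\pi_\omega\E G_\omega$. Increase the $\pi_\omega$ by any fixed rule until they sum to one, and set $d=\sum_\omega\pi_\omega\omega$.

\textbf{Recovering the signs.}
Let $a=k^{-1/2}$ and write $\cos a+\mathrm i\alpha\sin a=\rho e^{\mathrm i\varphi}$. Then $\rho^k\ge1/2$ and $\alpha a/2\le\varphi\le2\alpha a\le1/k$. Independence gives
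\[
\E G_\omega=\frac34+\frac{\rho^k}4\sin\bigl(\varphi\langle\sigma,\omega\rangle\bigr).
\]
The derivative of the sine exceeds $1/2$ on $[-1,1]$, so the regret is at least $2^{-11}\alpha(k-\langle\sigma,d\rangle)$. Regret at most $\varepsilon$ therefore implies $\langle\sigma,d\rangle\ge k/2$. Lemma~\ref{lem:testing}, with $\chi=\alpha^2$ and $\lambda=1/2$, gives $N\ge1/(32\alpha^2)$.
\end{proof}

\subsection{Additive values with allocation constraints}
Here the seller must estimate $k$ probabilities of order $k^{-2}$, each of which puts revenue of order $k$ at risk.

\begin{theorem}\label{thm:constrained-lower}
For all large $m$, there is $X\subseteq\{0,1\}^m$ such that, for $v(t,x)=\langle t,x\rangle$ and $C/m\le\varepsilon\le2^{-9}$, every $\varepsilon$-accurate learner needs $N\ge cm^2/\varepsilon^2$.
\end{theorem}
\begin{proof}
\textbf{Constructing the instance.}
Let $k=\lfloor(m-1)/3\rfloor$, $q=1/(32k)$, $\alpha=2^9\varepsilon$, and $V=2k+1$. An anchor item has value $0$ with probability $q$ and value $1$ otherwise. There are $2k$ filler items of value $1$. Test item $i\in[k]$ has value $1$ with probability $\beta_i=(1-\alpha\sigma_i)q/(2k)$ and value $1/2$ otherwise. The feasible bundles are:
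\begin{itemize}
\item $A$, consisting of the anchor and all fillers;
\item $B_i$, consisting of the anchor, the first $k$ fillers, and test item $i$;
\item every set of test items.
\end{itemize}
Let $t^+$ and $t^-$ be the types with anchor value $1$ and $0$, respectively, and all test values $1/2$. Obtain $t^i$ from $t^+$ by raising test item $i$ to $1$. Then $\Prob(t^-)=q(1+O(1/k))$ and $\Prob(t^i)=\beta_i(1+O(1/k))$. Types other than $t^\pm$ and the $t^i$ have total probability $O(k^{-2})$, so they contribute $O(1/k)$ to revenue.

\textbf{Bounding the revenue.}
Let $u_0=u(t^+)$, and let $y_i$ be the probability that $t^-$ receives test item $i$. Since $t^+$ can report $t^-$, the latter receives the anchor with probability at most $u_0$. Since $t^i$ can report $t^-$, we have $u(t^i)\ge y_i/2$. Since $t^+$ can report $t^i$, the latter receives test item $i$ with probability at least $y_i-2u_0$. Every bundle containing that item is worth at most $k+2$ to $t^i$. Therefore
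\[
p(t^+)\le V-u_0,\qquad p(t^-)\le2ku_0+\tfrac12\sum_iy_i,\qquad p(t^i)\le V-(k-1)y_i+2ku_0 .
\]
After averaging, the coefficient of $u_0$ is at most $4kq-\Prob(t^+)<0$. As $q/2-k\beta_i=\alpha q\sigma_i/2$, the revenue is at most
\[
(1-q)V+\frac{\alpha q}2\langle\sigma,y\rangle+O(1/k).
\]

\textbf{Recovering the signs.}
Let $S=\{i:\sigma_i=1\}$. Offer $A$ at price $V$, the test bundle $S$ at price $|S|/2$, and $B_i$ at price $k+3/2$ for $i\in S$. Type $t^-$ buys $S$, and $t^i$ buys $B_i$ for $i\in S$. Type $t^+$ and the other $t^i$ buy $A$. The revenue is at least $(1-q)V+\alpha q|S|/2-O(1/k)$.

With $d=2y-\one$, the regret of the original mechanism is thus at least $\alpha(k-\langle\sigma,d\rangle)/(128k)-O(1/k)$. For large $C$, regret at most $\varepsilon$ implies $\langle\sigma,d\rangle\ge k/2$. Lemma~\ref{lem:testing} with $\chi=\alpha^2q/k$ completes the proof.
\end{proof}

\subsection{The unconstrained additive buyer}
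Allocation constraints are not needed for a superlinear bound.

\begin{theorem}\label{thm:additive-lower}
Let $X=\{0,1\}^m$ and $v(t,x)=\langle t,x\rangle$. For all large $m$ and $1\le\varepsilon\le m^{1/5}$, every $\varepsilon$-accurate learner needs
\[
N\ge\frac{c\,m^{3/2}}{\varepsilon^2\log^{9/2}m}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:additive}. The bound at $\varepsilon=1$ also applies to every smaller $\varepsilon$.

\section{Assembling the minimax rate}\label{sec:assemble}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Theorem~\ref{thm:upper} with $\delta=1/4$. For the lower bound, take $k=\lfloor m/2\rfloor\ge\max\{32,m/4\}$. Then $\varepsilon\le2^{-13}\sqrt k$, and Theorem~\ref{thm:lipschitz-lower} gives $N^*\ge2^{-33}m^2/\varepsilon^2$.
\end{proof}

\section{Discussion}
Up to logarithms, the minimax regret $m/\sqrt N$ is the product of two factors. Estimating a product distribution contributes $\sqrt{m/N}$. The part of the welfare that an optimal seller fails to collect is at most of order $\sqrt m$. Logarithmic discounts let the analysis pay only for that part, and chaining removes the cost of a fine grid.

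The exponent of $m$ for the unconstrained additive buyer remains open between $3/2$ and $2$. We have not optimized the logarithms. Our results concern one buyer and make no claim of computational efficiency.

\begin{thebibliography}{99}\small
\bibitem{agrawal20} R.~Agrawal. Finite-sample concentration of the multinomial in relative entropy. \emph{IEEE Trans. Inf. Theory}, 2020.
\bibitem{armstrong99} M.~Armstrong. Price discrimination by a many-product firm. \emph{Review of Economic Studies}, 1999.
\bibitem{bb99} Y.~Bakos and E.~Brynjolfsson. Bundling information goods: Pricing, profits, and efficiency. \emph{Management Science}, 1999.
\bibitem{bbhm05} M.-F.~Balcan, A.~Blum, J.~Hartline, and Y.~Mansour. Mechanism design via machine learning. \emph{FOCS}, 2005.
\bibitem{bcd20} J.~Brustle, Y.~Cai, and C.~Daskalakis. Multi-item mechanisms without item-independence: Learnability via robustness. \emph{EC}, 2020.
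\bibitem{cd17} Y.~Cai and C.~Daskalakis. Learning multi-item auctions with (or without) samples. \emph{FOCS}, 2017.
\bibitem{cdw16} Y.~Cai, N.~Devanur, and S.~M.~Weinberg. A duality based unified approach to Bayesian mechanism design. \emph{STOC}, 2016.
\bibitem{cr14} R.~Cole and T.~Roughgarden. The sample complexity of revenue maximization. \emph{STOC}, 2014.
\bibitem{ddt13} C.~Daskalakis, A.~Deckelbaum, and C.~Tzamos. Mechanism design via optimal transport. \emph{EC}, 2013.
\bibitem{ddt14} C.~Daskalakis, A.~Deckelbaum, and C.~Tzamos. The complexity of optimal mechanism design. \emph{SODA}, 2014.
\bibitem{dm96} R.~Deneckere and R.~P.~McAfee. Damaged goods. \emph{J. Economics \& Management Strategy}, 1996.
\bibitem{dhn14} S.~Dughmi, L.~Han, and N.~Nisan. Sampling and representation complexity of revenue maximization. \emph{WINE}, 2014.
\bibitem{gw21} Y.~Gonczarowski and S.~M.~Weinberg. The sample complexity of up-to-$\varepsilon$ multi-dimensional revenue maximization. \emph{J. ACM}, 2021. arXiv:1808.02458.
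\bibitem{ghtz21} C.~Guo, Z.~Huang, Z.~G.~Tang, and X.~Zhang. Generalizing complex hypotheses on product distributions: Auctions, prophet inequalities, and Pandora's problem. \emph{COLT}, 2021. arXiv:1911.11936.
\bibitem{ghz19} C.~Guo, Z.~Huang, and X.~Zhang. Settling the sample complexity of single-parameter revenue maximization. \emph{STOC}, 2019.
\bibitem{hr15} S.~Hart and P.~Reny. Maximal revenue with multiple goods: Nonmonotonicity and other observations. \emph{Theoretical Economics}, 2015.
\bibitem{mp17} K.~Madar\'asz and A.~Prat. Sellers with misspecified models. \emph{Review of Economic Studies}, 2017.
\bibitem{mr16} J.~Morgenstern and T.~Roughgarden. Learning simple auctions. \emph{COLT}, 2016.
\bibitem{rw15} A.~Rubinstein and S.~M.~Weinberg. Simple mechanisms for a subadditive buyer and applications to revenue monotonicity. \emph{EC}, 2015.
\bibitem{tw25} Y.~Teng and Yifan Wang. Learning optimal posted prices for a unit-demand buyer. arXiv:2506.02284, 2025.
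\bibitem{wang26} Yue Wang. Near-minimax sample complexity for multi-objective reinforcement learning under generative models. arXiv preprint, 2026.
\end{thebibliography}

\appendix
\section{Proof of the unconstrained additive lower bound}\label{app:additive}
We bound the revenue of every mechanism by summing one-coordinate incentive constraints, as in the flow arguments of~\cite{ddt14,cdw16}. We then construct a mechanism for which the total slack in these constraints is $O(1)$.

\textbf{The distributions.}
Let $k$ be the largest odd integer with $2k\le m$. There are $k$ bulk items, each uniform on $\{1/2,1\}$. Let $I$ count those with value $1/2$. There are also $k$ test items. Under $D_\sigma$, test item $i$ takes the values $0,\frac13,\frac23,1$ with probabilities
\[
\frac{1-3\theta}2,\qquad\theta(2+\alpha\sigma_i),\qquad\theta(1-\alpha\sigma_i),\qquad\frac{1-3\theta}2 .
\]
Here $\theta=c_0/\sqrt{k\log k}$ and $\alpha=C_0\varepsilon\log k/(\theta k)=o(1)$. We first choose $c_0$ small and then $C_0$ large. The reference distribution $D_0$ has $\alpha=0$.

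Let $S$ be the number of test values equal to $1$ minus the number equal to $0$. Its law does not depend on $\sigma$. Put $\gamma=4\theta/(1-3\theta)$ and $w=1-\gamma S$. For small $c_0$, Hoeffding's inequality gives $\Prob(|\gamma S|>1/2)\le k^{-10}$.

\textbf{An identity for uncollected welfare.}
For a mechanism, let $x_i$ be the probability of receiving test item $i$, and let $Q$ be the expected value of the bulk items withheld from the given type. Under $D_\sigma$, define
\begin{gather*}
U_i(r)=\E[u\mid t_i=r/3],\qquad X_i(r)=\E[x_i\mid t_i=r/3],\\
a_i=2X_i(2)-X_i(1),\qquad s_i=3\bigl(U_i(3)-U_i(0)\bigr)-X_i(1)-X_i(2).
\end{gather*}
Truthfulness gives $U_i(r+1)\ge U_i(r)+X_i(r)/3$, so $s_i\ge0$.

Let $\mathcal L$ be the expected sum of all values minus the revenue. It equals $\E u$ plus the expected withheld value. At its two middle values, test item $i$ contributes withheld value
\[
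\frac{2\theta}3\bigl(2-X_i(1)-X_i(2)\bigr)+\frac{\theta\alpha}3\sigma_i(a_i-1).
\]
Moreover, $2\theta\sum_i(U_i(3)-U_i(0))=\gamma\E[Su]$. Therefore
\begin{equation}\label{eq:identity}
\mathcal L\ge\frac{4k\theta}3+\E[wu+Q]+\frac{2\theta}3\sum_is_i+\frac{\theta\alpha}3\sum_i\sigma_i(a_i-1),
\end{equation}
with equality if test items of value $1$ are always allocated.

\textbf{The bulk contribution of any mechanism.}
Condition on the test values. Let $u_j$ be the mean utility given $I=j$, and let $\xi_j$ be the mean allocation of a low bulk item given $I=j$. Raising a uniformly random low item gives $u_{j-1}\ge u_j+\xi_j/2$. Write $h_j=j\,\Prob(I=j)$. For $w\ge0$, the conditional expectation of $2(wu+Q)$ is at least
\[
\sum_{j=1}^k\bigl[w\,\Prob(I<j)\xi_j+h_j(1-\xi_j)\bigr]\ge\varrho(w)\triangleq\sum_{j=1}^k\min\{w\,\Prob(I<j),\,h_j\}.
\]
Set $\mathcal L_0=4k\theta/3+\frac12\E[\varrho(w)\one\{|\gamma S|\le1/2\}]$. Since $|wu|=O(k^2)$, every mechanism satisfies
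\begin{equation}\label{eq:any}
\mathcal L\ge\mathcal L_0+\frac{\theta\alpha}3\sum_i\sigma_i(a_i-1)-1 .
\end{equation}

\textbf{A convex threshold.}
We have $h_j-h_{j+1}=h_j(2j-k)/j$. For $j>k/2$, these differences are positive, and they decrease once $(2j-k)^2\ge k$. By Stirling's formula, the indices $j>k/2$ with $h_j\in[1/4,2]$ satisfy $2j-k=\Theta(\sqrt{k\log k})$. The linear interpolation of $(h_j)_{j>k/2}$ therefore has a convex decreasing inverse $\tau$ on $[1/2,3/2]$, with slopes $-\Theta(\sqrt{k/\log k})$. Extend $\tau$ to the real line using its end slopes.

For $w,w'\in[1/2,3/2]$ and $T=\tau(w')$, we claim that
\begin{equation}\label{eq:threshold}
w\,\E(T-I)_++\sum_{j>T}h_j\le\varrho(w)+C+C\sqrt k\,(w-w')^2 .
\end{equation}
First, $\E(T-I)_+\le1+\sum_{j\le T}\Prob(I<j)$. For $j<k/2$, comparison with a geometric series gives $\Prob(I<j)\le h_j/(k-2j+1)\le h_j/2$. These indices thus attain the minimum in $\varrho$. The left side of~\eqref{eq:threshold} exceeds $\varrho(w)$ by at most
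\[
w+\sum_{k/2<j\le T}(w-h_j)_++\sum_{j>T}(h_j-w)_++w\sum_{j>T}\Prob(I\ge j).
\]
The first two sums involve only indices with $h_j$ between $w$ and $w'$. There are at most $1+C\sqrt k|w-w'|$ of them, and each contributes at most $|w-w'|$. For $j>T$, the probabilities $\Prob(I=j)$ are at most $3/k$ and decay with ratio at most $1-k^{-1/2}$. The last sum is therefore at most $3$, which proves~\eqref{eq:threshold}.

\textbf{The informed mechanism.}
Define $\phi_{+1}(r)=3(r-\frac13)_+-1$ and $\phi_{-1}(r)=6(r-\frac23)_+-1$. Set
\[
Y=\sum_{i\text{ test}}\bigl(\phi_{\sigma_i}(t_i)-\E\phi_{\sigma_i}(t_i)\bigr),\qquad
u(t)=\Bigl(\sum_{l\text{ bulk}}(t_l-1)+\tfrac12\tau(1-\gamma Y)\Bigr)_+ .
\]
This function is convex and nonnegative. Take as allocation the subgradient obtained from right derivatives in the chain rule. Its bulk entries are $0$ or $1$, and its test entries are nonnegative and $O(1/\log k)$. Then raise the allocation of every item of value $1$ to one. The result $x(t)$ is still a subgradient on the cube, so the payment $\langle x(t),t\rangle-u(t)$ defines a mechanism. Shifting payments to make them nonnegative can only increase its revenue.

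On the support of $D_\sigma$, put $T=\tau(1-\gamma Y)$. Then $2u=(T-I)_+$ and $2Q=I\one\{I>T\}$. Both functions $\phi_{\pm1}$ equal $-1$ at $0$ and $1$ at $1$, so $\E(Y-S)^2\le3\theta k$. Also $\Prob(|\gamma Y|>1/2)\le k^{-10}$. Since $\sqrt k\,\gamma^2\theta k=O(1)$, inequality~\eqref{eq:threshold} gives
\[
\frac{4k\theta}3+\E[wu+Q]\le\mathcal L_0+C .
\]

Given $I$, write $u=\Psi(Y)$, and let $\mu=\E\Psi'(Y)$. The event $T\ge I$ has probability at least $1/3$, so $\mu\ge c_1/\log k$ for a constant $c_1>0$ depending only on $c_0$. Let $Y_i=Y-\phi_{\sigma_i}(t_i)$, which is independent of $(t_i,I)$. By the Berry--Esseen theorem, $Y_i$ lies in any interval of length $2$ with probability $O(k^{-1/2})$. The derivative $\Psi'$ is nondecreasing with values in $[0,1]$. Hence
\[
\E\Psi'(Y_i+r)=\mu+O(k^{-1/2})\qquad\text{uniformly for }|r|\le1 .
\]
Up to errors $O(k^{-1/2})$, it follows that $U_i(3)-U_i(0)=2\mu$, and that $(X_i(1),X_i(2))$ equals $(3\mu,3\mu)$ if $\sigma_i=1$ and $(0,6\mu)$ if $\sigma_i=-1$. Thus $s_i=O(k^{-1/2})$.

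Suppose at least $k/3$ signs are negative, which has probability $1-o(1)$. Then $\sum_i\sigma_ia_i\le-2\mu k+O(\sqrt k)$. Equality in~\eqref{eq:identity} shows that the informed mechanism has
\begin{equation}\label{eq:informed}
\mathcal L\le\mathcal L_0-\frac{\theta\alpha}3\Bigl(\frac{2c_1k}{\log k}+\sum_i\sigma_i\Bigr)+C ,
\end{equation}
where $C$ does not depend on $C_0$.

\textbf{Recovering the signs.}
Compare~\eqref{eq:any} with~\eqref{eq:informed}. For large $C_0$, a mechanism with regret at most $\varepsilon$ must satisfy $\sum_i\sigma_ia_i\le-c_1k/\log k$, since $\varepsilon\ge1$.

The numbers $a_i$ depend on $\sigma$ through the other coordinates. Let $a_i^0\in[-1,2]$ be their values under $D_0$, which depend only on the mechanism. Each test marginal has $\chi^2$-divergence $\chi=\frac32\theta\alpha^2$ from its reference. By Pinsker's inequality and $\varepsilon\le m^{1/5}$,
\[
|a_i-a_i^0|\le3\sqrt{k\chi}=o(1/\log k).
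\]
Consequently, for an $\varepsilon$-accurate learner, the vector $d=-a^0/2$ satisfies $\langle\sigma,d\rangle\ge c_1k/(4\log k)$ with probability at least $1/2$. Lemma~\ref{lem:testing} gives
\[
N\ge\frac c{\theta\alpha^2\log^2k}\ge\frac{c'\,k^{3/2}}{\varepsilon^2\log^{9/2}k},
\]
which proves Theorem~\ref{thm:additive-lower}.\qed

\end{document}
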